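\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\off}[1]{\|#1\|_{\mathrm{off}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\title{Log-determinant approximation with an arbitrary projection subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Li, Huang and Zhu gave explicit parameters for which stochastic Lanczos quadrature, combined with a subspace projection, approximates a log-determinant to relative error $\epsilon$ with probability $1-\delta$. Their proof controls the subspace through a projection-cost-preserving sketch. We give a short, elementary proof that needs no analysis of the subspace. It uses the variance of Hutchinson's estimator and the integral of one Chebyshev polynomial. The theorem follows with the same numbers of Lanczos steps and a slightly weaker condition on the number of query vectors, and all its hypotheses on the sketch are removed.
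\end{abstract}

\section{Introduction}

Log-determinants of large symmetric positive definite (SPD) matrices occur in the likelihoods of Gaussian processes and Markov random fields. When a Cholesky factorization is too expensive, one starts from
\[
\log\det(A)=\tr(\log(A))
\]
and estimates the trace from matrix-vector products. Three lines of work are relevant here.

First, the Monte Carlo estimators of Girard \cite{Girard} and Hutchinson \cite{Hutchinson} replace a trace by an average of random quadratic forms. Avron and Toledo \cite{AT} bounded the number of query vectors they need.

Second, the logarithm can be replaced by a polynomial. Taylor polynomials are used in \cite{Boutsidis} and Chebyshev expansions in \cite{HMS}. Both papers give relative error bounds for spectra inside $(0,1)$.

Third, each quadratic form can be evaluated by Gauss quadrature through the Lanczos process \cite{BFG,GM}. Ubaru, Chen and Saad \cite{UCS} analyzed the resulting stochastic Lanczos quadrature (SLQ) by analytic continuation to a Bernstein ellipse. Cortinovis and Kressner \cite{CK} corrected and sharpened their bounds.

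More recently, Hutch++ \cite{Hutchpp} reduced the variance by projecting out an approximate dominant subspace. Han, Li, Huang and Zhu \cite{HLHZ} combined this projection with SLQ and gave explicit values for all parameters. Their argument uses Johnson--Lindenstrauss moments, projection-cost-preserving sketches \cite{MM}, a low-rank tail bound, the Hanson--Wright inequality and Bernstein ellipses. The closest later analysis that we know is by Mbingui, Tambue and Karambal \cite{MTK}, for a different subspace. Like \cite[Section 5]{Hutchpp}, it works with the variance instead of the Hanson--Wright inequality, and it relies on a Gaussian range-finder estimate in the style of \cite{HMT}.

These analyses all show that the subspace captures the dominant part of $\log(A)$. We prove the main theorem of \cite{HLHZ} without that step. The obstacle is that, for the prescribed number of query vectors, Chebyshev's inequality with the usual variance bound spends essentially the whole tolerance $\epsilon$ on sampling. Two observations make room for the quadrature error. They are easiest to state when $\lambda_{\min}(A)=1$. The first is that Rademacher vectors make no error on the diagonal, which leaves a relative margin of $\epsilon/(2n)$. The second is that integrating a relative approximation of $1/x$ gives a relative approximation of $\log x$. With the prescribed number of Lanczos steps, the resulting quadrature error fits into that margin.

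Section \ref{sec:prelim} recalls two standard facts, with proofs. Section \ref{sec:main} defines the estimator and states the theorem, which is proved in Section \ref{sec:error}. Section \ref{sec:compare} compares the analyses, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Our goal is Theorem \ref{thm:main}. Lemma \ref{lem:gauss} below leads to the quadrature bound (Lemma \ref{lem:quad}), and Lemma \ref{lem:var} leads to the sampling bound (Lemma \ref{lem:sample}). The theorem follows by adding these bounds.

Throughout, $\epsilon,\delta\in(0,1)$, $n\ge2$, $f=\log$, and $A\in\mathbb{R}^{n\times n}$ is SPD with extreme eigenvalues $a=\lambda_{\min}\ge1$ and $b=\lambda_{\max}$. For a symmetric $B\in\mathbb{R}^{n\times n}$, let $\off{B}$ be the Frobenius norm of its off-diagonal part. This is a seminorm. The Cauchy--Schwarz inequality, applied to the diagonal, gives
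\begin{equation}\label{eq:off}
\off{B}^2\le\|B\|_F^2-\frac{(\tr B)^2}{n}.
\end{equation}

\begin{definition}[Lanczos quadrature]
Let $w\in\mathbb{R}^n\setminus\{0\}$ and let $m\ge0$ be an integer. Let the columns of $V$ be the orthonormal Lanczos basis of $\operatorname{span}\{w,Aw,\dots,A^mw\}$, with $Ve_1=w/\|w\|_2$, and put $J=V^TAV$. For a function $g$ on $[a,b]$, the quadratic form and its $(m+1)$-step Lanczos approximation are
\[
\cI_w(g)=w^Tg(A)w,\qquad \cL_{w,m}(g)=\|w\|_2^2\,e_1^Tg(J)e_1 .
\]
If the process terminates early, $V$ has fewer than $m+1$ columns. For $w=0$ both quantities are zero.
\end{definition}

\begin{lemma}[see \cite{GM}]\label{lem:gauss}
The linear functionals $\cI_w$ and $\cL_{w,m}$ are nonnegative on functions that are nonnegative on $[a,b]$. They agree on polynomials of degree at most $2m+1$.
\end{lemma}

\begin{proof}
We may assume $\|w\|_2=1$. The first claim holds because the eigenvalues of $A$ and $J$ lie in $[a,b]$. For $j\le m$ the projector $VV^T$ fixes $A^jw$, so $A^jw=VJ^je_1$ by induction. Hence $w^TA^{i+j+1}w=e_1^TJ^{i+j+1}e_1$ for $0\le i,j\le m$. Agreement on constants is immediate.
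\end{proof}

\begin{definition}[Hutchinson estimator]
Let $z^{(1)},\dots,z^{(N)}$ be independent and uniform on $\{-1,1\}^n$. Put $H^N(B)=\frac1N\sum_{i=1}^N(z^{(i)})^TBz^{(i)}$.
\end{definition}

\begin{lemma}[see \cite{Hutchinson}]\label{lem:var}
If $B$ is symmetric and $N\ge2/(\epsilon^2\delta)$, then $|H^N(B)-\tr B|\le\epsilon\off{B}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For one query vector, $z^TBz-\tr B=2\sum_{i<j}B_{ij}z_iz_j$. The products $z_iz_j$ are orthonormal random variables with mean zero. Thus $H^N(B)$ has mean $\tr B$ and variance $2\off{B}^2/N\le\delta\epsilon^2\off{B}^2$. Now apply Chebyshev's inequality.
\end{proof}

\section{Approximation of $\tr(f(A))$}\label{sec:main}

Let $Q=[q_1,\dots,q_k]\in\mathbb{R}^{n\times k}$ have orthonormal columns, where $1\le k\le n$. With $P=I-QQ^T$ and $\Delta=Pf(A)P$, the trace splits into two parts,
\begin{equation}\label{eq:split}
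\tr(f(A))=\tr(Q^Tf(A)Q)+\tr(\Delta).
\end{equation}
The estimator of \cite{HLHZ} is $\Gamma=\Gamma_1+\Gamma_2$, where
\[
\Gamma_1=\sum_{j=1}^k\cL_{q_j,m'}(f),\qquad
\Gamma_2=\frac1N\sum_{i=1}^N\cL_{Pz^{(i)},m}(f)
\]
approximate the first and the second part, respectively.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and let $A\ne I$ be SPD with extreme eigenvalues $1\le a\le b$. Fix a real number $\rho$ with
\[
1<\rho\le\rho_*:=\frac{b+\sqrt{2ab-a^2}}{b-a}\qquad(\rho_*=\infty\text{ if }a=b),
\]
and put
\[
C=(n-1)\log a+\log b,\qquad M_\rho=|\log(a/2)|+\pi,\qquad C_\rho=\frac{4M_\rho}{C(\rho^2-\rho)}.
\]
Suppose that
\begin{itemize}
\item $Q\in\mathbb{R}^{n\times k}$ is any matrix with orthonormal columns, fixed or random, that is independent of the query vectors;
\item $N\ge2/(\epsilon^2\delta)$;
\item $m'\ge\frac12\log(2kC_\rho/\epsilon)/\log\rho$ and $m\ge\frac12\log(4nC_\rho/\epsilon)/\log\rho$.
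\end{itemize}
Then
\[
\mathbb{P}\bigl\{|\tr(f(A))-\Gamma|\le\epsilon\,\tr(f(A))\bigr\}\ge1-\delta .
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.1]{HLHZ}. There $Q$ consists of $k$ principal directions of $f(A)S$, where the random matrix $S\in\mathbb{R}^{n\times q}$ is drawn independently of the query vectors, and
\[
k\ge\frac{16(1+\epsilon)}{1-\epsilon},\qquad q\ge\frac{288k}{\epsilon^2\delta},\qquad
N\ge\frac{\bigl(1+\sqrt{1+4\epsilon\sqrt\delta}\,\bigr)^2}{2\epsilon^2\delta}>\frac{2}{\epsilon^2\delta}.
\]
The conditions on $m'$ and $m$ are the same as ours. In both statements, $A\ne I$ is needed for $C_\rho$ to be defined.
\end{remark}

\begin{remark}
The proof in \cite{HLHZ} takes $\rho=\rho_*$, while the statement there prints the denominator $ab$ in place of $b-a$. Theorem \ref{thm:main} covers both readings. Since $ab>b-a$, the printed value is below $\rho_*$, so it is admissible whenever it exceeds $1$. Otherwise it makes $C_\rho$ negative or undefined, and the conditions on $m'$ and $m$ have no meaning.
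\end{remark}

We bound the quadrature error and the sampling error in turn, and complete the proof in Section \ref{sec:proof}.

\section{Error analysis}\label{sec:error}

By independence we may condition on $Q$, so from now on $Q$ is fixed. The matrix $G=\log(A/a)$ is positive semidefinite, and $f(A)=(\log a)I+G$. Therefore
\begin{equation}\label{eq:t}
\tr(f(A))=t_0+t_1+t_2,\qquad t_0=n\log a,\quad t_1=\tr(Q^TGQ),\quad t_2=\tr(PGP),
\end{equation}
and all three terms are nonnegative. We will bound every error by a combination of them.

\subsection{Lanczos quadrature error}

The quadrature error is measured against the shifted logarithm
\[
h(x)=\log(x/a)+t_0=f(x)+(n-1)\log a .
\]

\begin{lemma}\label{lem:quad}
Let $\rho$ and $C_\rho$ be as in Theorem \ref{thm:main}. Let $s\ge2$, and let $\ell\ge0$ be an integer with $\rho^{2\ell}\ge sC_\rho/\epsilon$. Then, for every $w\in\mathbb{R}^n$,
\[
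|\cL_{w,\ell}(f)-\cI_w(f)|\le\frac{4\epsilon}{5s}\,\cI_w(h).
\]
\end{lemma}

\begin{proof}
If $a=b$ the quadrature is exact, so let $\kappa=b/a>1$. Let $T_d$ be the Chebyshev polynomial of degree $d=2\ell+1$, and put
\[
R(u)=T_d\Bigl(\frac{b+a-2u}{b-a}\Bigr)\Big/\,T_d\Bigl(\frac{b+a}{b-a}\Bigr),\qquad
p(x)=\log a+\int_a^x\frac{1-R(u)}{u}\,du .
\]
Since $R(0)=1$, the function $p$ is a polynomial of degree at most $d$.

Recall that $|T_d|\le1$ on $[-1,1]$ and that $T_d(y)\ge\frac12(y+\sqrt{y^2-1})^d$ for $y\ge1$. At $y=(b+a)/(b-a)$ we have $y+\sqrt{y^2-1}=(b+a+2\sqrt{ab})/(b-a)\ge\rho_*\ge\rho$. Hence $|R|\le2\rho^{-d}$ on $[a,b]$, and
\begin{equation}\label{eq:rel}
|f(x)-p(x)|=\Bigl|\int_a^x\frac{R(u)}{u}\,du\Bigr|\le2\rho^{-d}\log(x/a),\qquad x\in[a,b].
\end{equation}

Next we insert the constants. We have
\[
\rho-1\le\frac{1+\sqrt{2\kappa-1}}{\kappa-1}\le\frac{2\sqrt\kappa}{\kappa-1}
=\frac{1}{\sinh(\frac12\log\kappa)}\le\frac{2}{\log\kappa}.
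\]
Put $\gamma=\epsilon/(3s)\le1/6$. The hypothesis on $\ell$, together with $M_\rho\ge3$ and $C=\log\kappa+t_0$, gives
\[
2\rho^{-d}\le\frac{\epsilon C(\rho-1)}{2sM_\rho}\le\frac{\gamma C}{\log\kappa}
=\gamma\Bigl(1+\frac{t_0}{\log\kappa}\Bigr).
\]
As $0\le\log(x/a)\le\log\kappa$, it follows from \eqref{eq:rel} that $|f-p|\le\gamma h$ on $[a,b]$.

Finally, let $E=\cL_{w,\ell}(f)-\cI_w(f)$. By Lemma \ref{lem:gauss}, this difference is unchanged when $f$ is replaced by $f-p$ or by $h$. The nonnegativity in that lemma then gives
\[
|E|\le\gamma\bigl(\cL_{w,\ell}(h)+\cI_w(h)\bigr)=\gamma\bigl(2\cI_w(h)+E\bigr).
\]
Thus $|E|\le\frac{2\gamma}{1-\gamma}\cI_w(h)\le\frac{4\epsilon}{5s}\cI_w(h)$.
\end{proof}

\subsection{Hutchinson estimation error}

\begin{lemma}\label{lem:sample}
If $N\ge2/(\epsilon^2\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:D}
D:=|H^N(\Delta)-\tr(\Delta)|\le\epsilon\Bigl[\frac{t_0}{2\sqrt n}+\Bigl(1-\frac1{2n}\Bigr)t_2\Bigr].
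\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta=(t_0/n)P+PGP$. The projector $P$ has $\|P\|_F^2=\tr P=n-k$. The matrix $PGP$ is positive semidefinite, so $\|PGP\|_F\le t_2$. By \eqref{eq:off},
\[
\off{P}^2\le\frac{k(n-k)}{n}\le\frac n4,\qquad
\off{PGP}^2\le\Bigl(1-\frac1n\Bigr)t_2^2\le\Bigl(1-\frac1{2n}\Bigr)^2t_2^2 .
\]
So $\off{\Delta}$ is at most the bracket in \eqref{eq:D}, and Lemma \ref{lem:var} gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
For the first part, use Lemma \ref{lem:quad} with $\ell=m'$ and $s=2k$. Since $\sum_j\cI_{q_j}(h)=kt_0+t_1$,
\begin{equation}\label{eq:first}
|\Gamma_1-\tr(Q^Tf(A)Q)|\le\frac{2\epsilon}{5k}(kt_0+t_1)\le\frac{2\epsilon}{5}(t_0+t_1).
\end{equation}
For the second part, use it with $\ell=m$ and $s=4n$. The average of the forms $\cI_{Pz^{(i)}}(f)$ is $H^N(\Delta)$. Since $\|Pz^{(i)}\|_2^2\le n$ and $\tr(\Delta)\le t_0+t_2$,
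\begin{equation}\label{eq:second}
|\Gamma_2-H^N(\Delta)|\le\frac{\epsilon}{5n}\bigl(H^N(\Delta)+(n-1)t_0\bigr)
\le\frac{\epsilon}{5n}(nt_0+t_2+D).
\end{equation}
By \eqref{eq:split}, the total error is at most the sum of \eqref{eq:first}, \eqref{eq:second} and $D$. On the event \eqref{eq:D}, which has probability at least $1-\delta$, we use $\epsilon<1$ and $n\ge2$ to obtain
\begin{align*}
|\tr(f(A))-\Gamma|
&\le\epsilon\Bigl[\frac35t_0+\frac25t_1+\frac{t_2}{5n}\Bigr]+\Bigl(1+\frac1{5n}\Bigr)D\\
&\le\epsilon\Bigl[\Bigl(\frac35+\frac{11}{20\sqrt2}\Bigr)t_0+\frac25t_1+\Bigl(1+\frac{2}{5n}-\frac1{2n}\Bigr)t_2\Bigr].
\end{align*}
Each of the three coefficients is less than $1$. By \eqref{eq:t}, the right-hand side is at most $\epsilon\tr(f(A))$.
\end{proof}

\section{Comparison with other analyses}\label{sec:compare}

Table \ref{tab} lists the tools used for each source of error. The result of \cite{MTK} is a bound on the expected error for an untruncated sketch of a shifted multiple of $A$, so it concerns a different estimator.

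\begin{table}[ht]
\centering\small
\caption{Ingredients of the three analyses.}\label{tab}
\begin{tabular}{@{}lp{4cm}p{3.8cm}p{3.2cm}@{}}
\toprule
 & \cite[Theorem 3.1]{HLHZ} & \cite[Corollary 3.5]{MTK} & Theorem \ref{thm:main}\\
\midrule
subspace & projection-cost-preserving sketch, low-rank tail bound & inverse Wishart moment, low-rank tail bound & none\\
sampling & Hanson--Wright inequality & variance formula & variance formula\\
quadrature & Bernstein ellipse & Bernstein ellipse & the integral \eqref{eq:rel}\\
\bottomrule
\end{tabular}
\end{table}

Our ingredients are classical. The polynomial $R$ is the one in the textbook convergence bound for conjugate gradients \cite{Saad}, and integrating an approximation of the derivative is a familiar device in approximation theory. Passing from a polynomial approximation to a quadrature bound through exactness follows \cite{UCS}. The off-diagonal norm, and the fact that shifting the logarithm leaves the quadrature error unchanged, are both used in \cite{CK}. What we add is that the relative bound \eqref{eq:rel} fits into the margin left by \eqref{eq:off}.

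The proof also avoids two difficulties in the original argument. In \cite[Theorem 4.1]{HLHZ}, $M_\rho$ is used as a bound for $|\log|$ on an ellipse around $[a,b]$, which fails for large $b$. For example, $a=1$ and $b=100$ give $M_\rho<4<\log b$. We use only $M_\rho\ge3$. In \cite[Theorem 4.3]{HLHZ}, the sketch and the sampling may each fail with probability $\delta$, so the argument as written gives $1-2\delta$. Here there is a single random event. The constants stated in \cite{HLHZ} are therefore valid.

\section{Conclusions}\label{sec:concl}

The guarantee of Han, Li, Huang and Zhu follows from a variance computation and a relative polynomial approximation of the logarithm, and it holds for every projection subspace. In particular, it remains valid when $f(A)S$ is computed inexactly, or when $S$ has only about $3k$ columns, as in the experiments of \cite{HLHZ}. A good subspace still matters for the $O(1/\epsilon)$ query complexity of Hutch++, which neither their theorem nor ours asserts.

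\end{document}
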